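# The Price of Approximate Oracles in Online Learning with Small Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of an offline approximation guarantee survives a black-box conversion to adversarial online learning with nonlinear rewards. We work in the small separator setting, where $d$ known outcomes identify every action and an exact optimization oracle is known to give sublinear regret. Given an arbitrary $(1-\gamma)$-approximation oracle with $\gamma\ge 1/\mathrm{poly}(d)$, we show that for every $\eta>0$: i) an efficient learner attains the online ratio $1-\gamma d^{1+\eta}$, ii) for $\gamma\le 1/d$, no efficient learner attains $1-\gamma d^{1-\eta}$, and iii) when $\gamma d\to\infty$, no efficient learner attains even an inverse polynomial ratio. Thus the approximation error is multiplied by $d^{1\pm o(1)}$, whereas for linear rewards it is preserved. In particular, the reductions from online learning to exact optimization have no approximation-preserving analogue. Our algorithm uses the oracle only to find a neighborhood of the perturbed leader, and learns recursively inside that neighborhood on a faster time scale.

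## 1 Introduction

We study online learning over a very large set of actions. On every round the learner picks an action, and an adversary reveals an outcome that determines the reward of each action. Since the actions cannot be enumerated, the learner relies on an oracle for the offline problem of finding the best action for a weighted list of outcomes. This problem is usually NP-hard, so the available oracle is often only an approximation algorithm. The natural goal is then to match its approximation ratio online.

For linear rewards this goal can be met: Kakade, Kalai and Ligett (2009) convert any $C$-approximation algorithm into an online algorithm with ratio $C$. For unrestricted rewards it cannot, even when $C=1$ (Hazan and Koren, 2016). Between these cases lie many nonlinear problems in which a few outcomes suffice to tell all actions apart. For such problems an exact oracle gives efficient no-regret learning. Syrgkanis, Krishnamurthy and Schapire (2016) showed this for policy classes with small separators, and Dudík et al. (2017) extended it to a framework that covers several auction classes.

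The question of a generic conversion for nonlinear rewards was raised by Roughgarden and Wang (2016) in their work on reserve prices. Beyond exact and nearly exact oracles, Dudík et al. (2017, Section 6) obtain one for special types of approximation algorithm, such as those based on a relaxation or those that are maximal-in-range. The case of a general approximation oracle remained open. In this paper we settle it for black-box reductions under the small separator condition, and we find the best attainable ratio up to a factor $d^{o(1)}$ in the error.

**Overview of results.** After defining the model in Section 2, we give in Section 3 a learner that works with any $(1-\gamma)$-approximation oracle. Its ratio is
$$1-O\big(L\,\gamma\, d^{1+2/L}\log(1/\gamma)\big),$$
where $d$ is the size of the separator and $L$ is a recursion depth. For constant $L$ and inverse polynomial $\gamma$, it makes polylogarithmically many oracle calls per round.

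Section 4 contains two lower bounds. The first shows that an oracle whose error is much larger than $1/d$ can be useless, even for realizable binary classification. The second shows that smaller errors are amplified by a factor $d^{1-o(1)}$, which matches the algorithm. Both are unconditional and hold for randomized learners against an oblivious adversary.

**Other related work.** Kalai and Vempala (2005) observed that Follow-the-Perturbed-Leader can use a fully polynomial approximation scheme whose accuracy improves with the horizon. The analyses of Dudík et al. (2017) and Suggala and Netrapalli (2020) also tolerate oracle error, but give sublinear regret only if the relative error vanishes as the horizon grows. Garber (2017) and Hazan et al. (2018) reduce the number of oracle calls in the linear case. Fujita et al. (2013) and Niazadeh et al. (2021) convert rounding and greedy algorithms by using their internal structure. Attias et al. (2025) prove lower bounds for exact oracles without a separator.

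Several of our tools come from earlier work. Placing noise on a separator is due to Syrgkanis et al. (2016), and the be-the-leader inequality and exponential noise are from Kalai and Vempala (2005). Arguments that translate the noise toward a given action appear in Neu and Bartók (2013), Syrgkanis et al. (2016) and Neel et al. (2019). Bhaskara et al. (2023) exploit the best of several draws of a perturbed leader. Our lower bounds use hidden sets of good actions, as do Hazan and Koren (2016). The new difficulty there is to keep these sets hidden from a learner that can put arbitrary weights on a separator.

## 2 Online Learning with Approximate Oracles

Let $\Pi$ be a finite set of actions. Each outcome $y$ has a reward function $f_y:\Pi\to[0,1]$. In rounds $t=1,\dots,T$ the learner plays $\pi_t\in\Pi$ and then observes an outcome, whose reward function we denote by $f_t$. The horizon is known and the adversary is oblivious. With $\mathrm{OPT}=\max_\pi\sum_t f_t(\pi)$, the *$C$-regret* is
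$$\mathrm{Regret}_C=C\cdot \mathrm{OPT}-\mathbb E\Big[\sum_{t=1}^T f_t(\pi_t)\Big].$$

**Definition 1 (Separator).** A problem has a separator of size $d\ge2$ if its actions can be identified with distinct vectors in $\{0,1\}^d$ so that, for each $i$, both $\mathbf 1[\pi(i)=0]$ and $\mathbf 1[\pi(i)=1]$ are reward functions of outcomes known to the learner.

All other rewards are arbitrary functions of these $d$ bits. We write $|\pi-\pi'|$ for the Hamming distance.

**Example 1** (Policy classes). Let $\Pi$ be a class of binary classifiers, let outcomes be labeled examples, and let the reward be accuracy. If any two classifiers disagree on one of $d$ known contexts, these contexts with both labels form a separator. For monotone disjunctions or parities of $d$ variables, the unit vectors suffice. For cost-sensitive policies with $A$ possible outputs, $d_0$ separating contexts give $d=d_0A$. ∎

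**Definition 2 (Approximation oracle).** A $(1-\gamma)$-approximation oracle is a map $M$ that takes outcomes with weights $w_y\ge0$ and returns an action $\pi$ with $F(\pi)\ge(1-\gamma)\max F$, where $F=\sum_y w_yf_y$.

The learner has black-box access to the problem. It may call $M$ on observed outcomes and separator outcomes, and it may evaluate their rewards at any action. We count each oracle call, evaluation and play as one *query*. A learner *efficiently attains ratio $C$* if it makes $\mathrm{poly}(d,T)$ queries and has $\mathrm{Regret}_C\le \mathrm{poly}(d)\,T^{1-c}$, for a constant $c>0$, on every problem and with every valid oracle. Our algorithm also runs in polynomial time, while our lower bounds count only queries.

## 3 Learning Near the Perturbed Leader

A perturbed leader algorithm needs the identity of the leader. An action with almost the same perturbed value is no substitute, since a nonlinear reward can be $1$ at the leader and $0$ at its neighbor. However, an approximate oracle does return a point *near* the leader with good probability. We hold this point fixed for a block of rounds, and start a second learner that competes with all actions near it. The second learner faces the same problem at a smaller radius, so we recurse until the radius is below one.

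**Learning with lists.** We first allow the learner to output a short list of actions in each round and to collect the largest reward on the list. Fix $0<\gamma\le 1/20$ and an integer $2\le L\le\log_2(2d)$. Set
$$\Lambda=\ln\frac1\gamma,\qquad D=(2d)^{1/L},\qquad \epsilon=40\gamma dD\Lambda,\qquad K=\lceil e\Lambda\rceil,\qquad m=\Big\lceil\frac1{5\gamma}\Big\rceil .$$
The radius at level $j$ is $R_j=d/D^j$, so $R_0=d$ and $R_L=1/2$.

> **Algorithm 1.** $\mathrm{Zoom}(j,c)$, for a level $j$ and a center $c\in\Pi$. It runs for $n=m^{L-j}$ rounds.
>
> If $j=L$, output the list $\{c\}$. Otherwise set
> $$\lambda=\frac{\epsilon n}{R_j},\qquad \sigma=\frac{\lambda}{2\Lambda},\qquad \bar R=\min\Big\{d,\frac{2R_j}{\epsilon}\Big\},\qquad r=\frac{\sigma}{2\bar R},$$
> and split the rounds into $m$ equal blocks. For each block $k=1,\dots,m$:
>
> 1. Let $\Phi_{k-1}$ be the sum of the reward functions in the first $k-1$ blocks.
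> 2. Repeat $K$ times independently: draw $\xi_1,\dots,\xi_d$ i.i.d. exponential with mean $\sigma$, and call $M$ on
> $$\Phi_{k-1}(\pi)+\sum_{i=1}^d(\xi_i-\lambda-r)\,\mathbf 1[\pi(i)\ne c(i)].\tag{1}$$
> 3. For each of the $K$ answers $c'$, run $\mathrm{Zoom}(j+1,c')$ on block $k$. In each round, output the union of their lists.

A term $a\mathbf 1[\pi(i)\ne c(i)]$ with $a<0$ is passed to the oracle as $|a|\mathbf 1[\pi(i)=c(i)]$, which changes (1) only by a constant. The lists have size at most $K^L$, and a round uses at most $2K^L$ oracle calls.

**Theorem 1 (List regret).** *Suppose $\epsilon\le1$ and let $H=m^L$. Consider any sequence of $H$ functions from $\Pi$ to $[0,1]$, each given as a nonnegative combination of outcomes. For every $c\in\Pi$, the expected list reward of $\mathrm{Zoom}(0,c)$ is at least the total reward of the best action minus $3L\epsilon H$.*

A single oracle call may fail to land near the leader with constant probability. The key step is that the success probability is at least $1/e$ *for each identity of the leader*, apart from a rare event. The best of $K$ independent attempts therefore loses almost nothing. This is what makes $\epsilon$ nearly linear in $\gamma$. See Appendix A.1 for the proof.

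**From lists to a ratio.** We remove the lists by grouping rounds into batches and running multiplicative weights over the list within each batch. The remaining issue is that the error in Theorem 1 scales with the best reward in each batch, and the sum of these may far exceed $\mathrm{OPT}$. We therefore run the algorithm at several time scales. Unless $\mathrm{OPT}$ is sublinear, there is a scale at which the best reward over long segments is comparable to the best reward over short ones. Appendix A.2 gives the construction.

**Theorem 2 (Approximate regret).** *Let*
$$\Delta=720\,L\,\gamma\, d\,(2d)^{2/L}\ln\frac1\gamma,\qquad \kappa=\frac{\ln(2d)}{2L^2\ln(1/\gamma)} .$$
*There is a learner that, with any $(1-\gamma)$-approximation oracle, makes $O(K^L\log T)$ oracle calls per round and has*
$$\mathrm{Regret}_{1-\Delta}=O\big(\gamma^{-2}\,T^{1-\kappa}\big).$$
*Its remaining computation is polynomial in $d$, $T$ and $K^L$.*

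For constant $L$ and $\gamma\ge1/\mathrm{poly}(d)$, the exponent $\kappa$ is bounded below by a positive constant. Taking $L=\lfloor\log_2(2d)\rfloor$ gives $\Delta=O(\gamma d\log d\log(1/\gamma))$, at the cost of a quasi-polynomial horizon and running time.

The guarantee extends to adaptive adversaries by rerunning the learner on the history with fresh randomness in each round (Cesa-Bianchi and Lugosi, 2006, Lemma 4.1). This multiplies the work by at most $T$.

## 4 Lower Bounds

We first show that the oracle must have error $O(1/d)$ to be of any use.

**Theorem 3 (Collapse).** *Let $\gamma\le1/2$ and $Q\ge\max\{d,T\}$, and suppose that*
$$\binom{\lfloor d/2\rfloor}{\lfloor\gamma d/2\rfloor}\ge 24\,Q^4 .$$
*For every learner making at most $Q$ queries, there is a binary classification problem with a separator of size $d$ and a $(1-\gamma)$-approximation oracle on which $\mathrm{OPT}=T$ and the learner's expected reward is at most $1$.*

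For constant $\gamma$ this covers $2^{\Omega(d)}$ queries and rounds. The proof, in Appendix B.1, hides $T$ sparse covering codes in the cube. Each code nearly maximizes every linear function, so the oracle never has to reveal a code that is still rewarded.

This argument stops working when $\gamma\ll1/d$, because the oracle can no longer afford to flip a single bit. The learner can then isolate points of a random code by fixing coordinates one at a time. Nevertheless, the error is still amplified.

**Theorem 4 (Amplification).** *There is an absolute constant $C_0$ such that the following holds. Let $T\ge2$ and $Q\ge\max\{d,T\}$, and suppose that*
$$B:=\frac{d}{2^{C_0\sqrt{\log_2T}}\,\log_2Q}\ \ge 1 .$$
*For every $\gamma\in(0,1)$ and every learner making at most $Q$ queries, there is a problem with a separator of size $d$ and a $(1-\gamma)$-approximation oracle on which $\mathrm{OPT}=T$ and the learner's expected reward is at most*
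$$\big(1-\min\{1,\gamma B\}\big)T+1 .$$

Here the hidden sets are leaves of a random tree of partial assignments. The branching factors decrease over time like the digits of a counter running down. An earlier set has a larger branching factor than a later set at the first depth where they differ, and this lets it mask the later set. The later set may branch more at greater depths. We use the Loomis–Whitney inequality to show that this extra branching reduces any weighted Hamming distance by a factor of only $1+1/B$. The details are in Appendix B.2.

**Corollary 5.** *For all sufficiently large $d$:*

1. *If $\gamma d\to\infty$, no learner efficiently attains a ratio of $1/\mathrm{poly}(d)$.*
2. *If $\gamma=d^{-a}$ for a constant $a>1$, then for every constant $\eta>0$ the ratio $1-\gamma d^{1+\eta}$ is efficiently attainable and the ratio $1-\gamma d^{1-\eta}$ is not.*

*Proof.* For the positive claim, apply Theorem 2 with $L=\max\{2,\lceil3/\eta\rceil\}$. Then $\Delta\le\gamma d^{1+\eta}$ and $\kappa\ge1/(2aL^2)$.

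Now suppose a learner efficiently attains ratio $C$. For any constant $b$ we can choose $T=\mathrm{poly}(d)$ such that its regret bound plus one is at most $d^{-b}T$. Then $Q=\mathrm{poly}(d)$. In case 1 we may assume $\gamma\le1/2$, and the binomial coefficient in Theorem 3 is superpolynomial. Hence $C\le d^{-b}$ for every $b$. In case 2 we have $B=d^{1-o(1)}$, and Theorem 4 with $b=a$ gives $C\le1-\gamma B+\gamma<1-\gamma d^{1-\eta}$. ∎

**Example 2** (Admissible and implementable problems). The bit vectors of the actions form a binary matrix with distinct rows, and each column is the reward function of one outcome. Our hard problems therefore satisfy the admissibility and implementability conditions of Dudík et al. (2017). Their results on $C$-regret cannot be extended to arbitrary $C$-approximation oracles for any constant $0<C<1$. ∎

## 5 Discussion

A small separator makes online learning as easy as exact optimization, but it does not preserve approximation ratios. The error grows by essentially the size of the separator, and this loss is both achievable and unavoidable for black-box reductions.

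Our lower bounds do not exclude better algorithms for a particular problem, such as a specific auction class, that use more than oracle access. The factor $d^{o(1)}$ between Theorems 2 and 4 also remains. Finally, our algorithm uses both indicators of each separator bit, and it would be interesting to know the price of approximation when only one is available.

---

# Supplementary Material

## A Omitted Proofs from Section 3

### A.1 Proof of Theorem 1

We prove the following claim by downward induction on $j$:

> If $|\pi-c|\le R_j$, then the expected list reward of $\mathrm{Zoom}(j,c)$ over its $n$ rounds is at least the reward of $\pi$ minus $3(L-j)\epsilon n$.

The theorem is the case $j=0$. For $j=L$ the claim holds because $R_L<1$ forces $\pi=c$.

Fix $j<L$. Let $b=n/m$ be the block length, and let $\varphi_k=\Phi_k-\Phi_{k-1}$ be the reward of block $k$, which takes values in $[0,b]$. Define
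$$S(\pi)=\{i:\pi(i)\ne c(i)\},\qquad P_\xi(\pi)=\sum_{i\in S(\pi)}(\xi_i-\lambda),\qquad g_k(\xi)=\arg\max_{\pi\in\Pi}\,(\Phi_k+P_\xi)(\pi).$$
The exact leader $g_k$ sees block $k$ in advance and is used only in the analysis. It is almost surely unique, since distinct actions have distinct sets $S(\pi)$.

Let $\mathcal B=[0,\lambda/2]^d$. Since $\Pr[\xi_i>\lambda/2]=e^{-\Lambda}=\gamma$, we have $\Pr[\xi\notin\mathcal B]\le d\gamma\le\epsilon$. For a fixed block $k$ and each $g\in\Pi$, let
$$C_g=\{\xi\in\mathcal B: g_k(\xi)=g\},\qquad W_g=C_g+2r\mathbf 1_{S(g)} .$$

**Lemma 6 (Locating the leader).** *The sets $W_g$ are disjoint up to null sets, and $\Pr[W_g]\ge\Pr[C_g]/e$. If $\xi\in W_g$, then the oracle's answer to (1) is within distance $R_{j+1}$ of $g$.*

*Proof.* Write $\xi\in W_g$ as $\xi^0+2r\mathbf 1_{S(g)}$ with $\xi^0\in C_g$. The translation adds $2r|S(\pi)\cap S(g)|$ to the perturbed value of $\pi$, and this is largest at $\pi=g$. So $g$ is still a leader at $\xi$, which proves disjointness.

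Suppose $C_g$ is nonempty. Comparing $g$ with $c$ gives $P_{\xi^0}(g)\ge-n$, while $\xi^0\in\mathcal B$ gives $P_{\xi^0}(g)\le-\lambda|S(g)|/2$. Hence $|S(g)|\le 2n/\lambda=2R_j/\epsilon$, and so $|S(g)|\le\bar R$. The translation therefore multiplies the density of the noise by $\exp(-2r|S(g)|/\sigma)\ge1/e$.

For the last claim, let $O$ be the objective (1) at $\xi$. Since $2|S(\pi)\cap S(g)|-|S(\pi)|=|S(g)|-|\pi-g|$,
$$O(\pi)=(\Phi_k+P_{\xi^0})(\pi)-\varphi_k(\pi)+r|S(g)|-r|\pi-g| .$$
The first term is maximized at $g$, so
$$O(g)-O(\pi)\ge r|\pi-g|-b.\tag{2}$$

We have $\bar R\ge1$ and $\Lambda\ge1$, so $r\le\lambda/4$. On $W_g$ each coefficient $\xi_i-\lambda-r$ thus has absolute value at most $2\lambda$. The function passed to the oracle has maximum at most $n+2d\lambda$, so the oracle's additive error is at most
$$\gamma(n+2d\lambda)=\gamma n\Big(1+\frac{2d\epsilon}{R_j}\Big)\le\frac{5\gamma dn}{\bar R}.$$
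Here we used $\bar R\le d$ and $\epsilon/R_j\le2/\bar R$. Also $b\le5\gamma n\le5\gamma dn/\bar R$. By (2), the answer $c'$ satisfies
$$r|c'-g|\le\frac{10\gamma dn}{\bar R}=\frac{\epsilon n}{4\Lambda\bar RD}=rR_{j+1}.\qquad∎$$

Let $X_k(\xi)=\varphi_k(g_k(\xi))\mathbf 1[\xi\in\mathcal B]$. Let $Y_k(\xi)=\varphi_k(g)$ if $\xi\in W_g$, and let $Y_k(\xi)=0$ if $\xi$ lies in none of these sets. Let $Y_k^*$ be the largest value of $Y_k$ among the $K$ draws made for block $k$.

Fix $y\ge0$ and put $p=\Pr[X_k>y]$. Lemma 6 gives $\Pr[Y_k>y]\ge p/e$. By concavity in $p$,
$$\Pr[Y_k^*>y]\ge1-e^{-Kp/e}\ge p\,(1-e^{-K/e})\ge(1-\epsilon)p .$$
Integrating over $y$ yields $\mathbb E Y_k^*\ge\mathbb EX_k-\epsilon b$.

Condition on the $K$ draws. If $Y_k^*>0$, one of the recursive calls has its center within $R_{j+1}$ of an action whose reward in this block is $Y_k^*$. By induction, the expected list reward in the block is at least $Y_k^*-3(L-j-1)\epsilon b$. The same bound is trivial if $Y_k^*=0$. Summing over blocks, the expected list reward is at least
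$$\sum_{k=1}^m\mathbb EX_k-\epsilon n-3(L-j-1)\epsilon n.\tag{3}$$

To bound the sum, we may use the same $\xi$ in every term. Since
$$\varphi_k(g_k)\ge\max(\Phi_k+P_\xi)-\max(\Phi_{k-1}+P_\xi),$$
telescoping gives the be-the-leader inequality
$$\sum_k\varphi_k(g_k)\ge\Phi_m(\pi)+P_\xi(\pi)-\max P_\xi .$$
On $\mathcal B$ we have $\max P_\xi\le0$ and $P_\xi(\pi)\ge-\lambda R_j=-\epsilon n$. Since $\Pr[\xi\notin\mathcal B]\le\epsilon$ and $\Phi_m(\pi)\le n$, it follows that $\sum_k\mathbb EX_k\ge\Phi_m(\pi)-2\epsilon n$. Substituting in (3) completes the induction. ∎

### A.2 Proof of Theorem 2

We may assume $\Delta=18L\epsilon D<1$, since otherwise the $(1-\Delta)$-regret is never positive. Then $\epsilon\le1/2$, $D\le2d\le1/\gamma$ and $\kappa\le1/8$. Since $\gamma\le 1/20$ we also have $m\le1/(4\gamma)$, and so $4H\le\gamma^{-L}$. Put $U_i=(4H)^i\gamma^{-2}$, and note that $U_i\ge L\ln K/\epsilon^2$.

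We use the standard guarantee of multiplicative weights (Arora et al., 2012). With $N$ experts, rewards in $[0,1]$ and rate $\epsilon\le1/2$, it earns at least $1-\epsilon$ times the reward of the best expert, minus $\ln N/\epsilon$.

**Segments and batches.** For an interval $J$ of rounds, let $F_J=\sum_{t\in J}f_t$ and $\mathrm{OPT}(J)=\max F_J$. Define its *mass* as $\mu(J)=F_J(M(F_J))/(1-\gamma)$. The mass is computed with one oracle call, and
$$\mathrm{OPT}(J)\le\mu(J)\le2\,\mathrm{OPT}(J).$$

The $0$-segments are the single rounds. Consecutive $i$-segments are grouped into *$i$-batches*, and a batch is closed as soon as the masses of its segments sum to at least $U_i$. Every $H$ consecutive $i$-batches form an $(i+1)$-segment. These boundaries are computed online and do not depend on the learner's randomness.

By induction, each complete $i$-segment has mass at most $U_i$. Indeed, this bound gives $\mathrm{OPT}\le2U_i$ on each $i$-batch, and hence mass at most $4HU_i=U_{i+1}$ for each complete $(i+1)$-segment. The same induction shows that a final, incomplete $i$-segment has $\mathrm{OPT}\le U_i$.

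Let $Z_i$ be the sum of $\mathrm{OPT}(J)$ over all $i$-segments $J$, including an incomplete one. The partitions are nested, so
$$T\ge Z_0\ge Z_1\ge\dots\ge\mathrm{OPT}.$$

**The learner at scale $i$.** Learner $\mathcal A_i$ restarts $\mathrm{Zoom}(0,c)$ on every $(i+1)$-segment. It presents each $i$-batch $J$ to $\mathrm{Zoom}$ as one round with reward function $F_J/(2U_i)$. During the batch it runs multiplicative weights with rate $\epsilon$ over the current list.

In each batch, multiplicative weights loses at most $2\epsilon U_i+L\ln K/\epsilon\le3\epsilon U_i$ against the best action on the list. By Theorem 1, the expected reward of $\mathcal A_i$ on a complete $(i+1)$-segment $J$ is at least
$$\mathrm{OPT}(J)-6L\epsilon HU_i-3\epsilon HU_i\ge\mathrm{OPT}(J)-9L\epsilon HU_i .$$
The masses of the $i$-segments $J'\subseteq J$ sum to at least $HU_i$, so $HU_i\le2\sum_{J'}\mathrm{OPT}(J')$. Summing over $J$, and discarding the incomplete segment,
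$$\mathbb E[\text{reward of }\mathcal A_i]\ge Z_{i+1}-18L\epsilon Z_i-U_{i+1}.\tag{4}$$

**Choosing the scale.** Let $I=\lfloor\ln T/(2L\Lambda)\rfloor$, so that $U_I\le\gamma^{-2}\sqrt T$. The final learner runs multiplicative weights over $\mathcal A_0,\dots,\mathcal A_{I-1}$, with regret $O(\sqrt{T\ln(I+1)})=O(T^{1-\kappa})$ to the best of them. If $I=0$ it plays arbitrarily.

If $Z_i\le DZ_{i+1}$ for some $i<I$, then the right side of (4) is at least $(1-\Delta)\mathrm{OPT}-\gamma^{-2}\sqrt T$. Otherwise
$$\mathrm{OPT}\le Z_I\le TD^{-I}\le D\,T^{1-\kappa},$$
and the regret bound holds because rewards are nonnegative. Each scale uses at most $2K^L+1$ oracle calls per round, which gives the stated total. ∎

## B Omitted Proofs from Section 4

In both proofs $\Pi=\{0,1\}^d$. The separator outcomes in an oracle query contribute $s-\mathrm{cost}(\pi)$ to its objective, where
$$\mathrm{cost}(\pi)=\sum_{i=1}^d z_i\mathbf 1[\pi(i)\ne a(i)]$$
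for some $a\in\{0,1\}^d$, $z\ge0$ and $s\ge\|z\|_1$ determined by the query. For a set $A$, we write $\mathrm{cost}(A)$ for the least cost of its points. We construct a random problem and bound the learner's average reward, which implies the bound for some fixed problem.

### B.1 Proof of Theorem 3

Let $N$ be the binomial coefficient in the statement, and let $\rho=3d/N\le1/(8Q^3)$. Independently place each action in one of the disjoint sets $A_0,\dots,A_T$, with probability $\rho$ for each set, and in none of them otherwise. Let $V_t=A_t\cup\dots\cup A_T$. The classifier $\pi$ labels the $t$-th context with $\mathbf 1[\pi\in V_t]$, and the true label is $1$. Every action in $A_T$ earns $T$. Queries may use an observed context with either label.

**The oracle.** Let $\tau$ be the last round whose context occurs in the query, or $0$ if there is none. The part of the objective coming from these contexts is constant on each $A_u$. Its maximum over $\Pi$ is attained on some $A_u$ with $0\le u\le\tau$, where $u$ is determined by the weights alone. The oracle returns a cheapest point of this $A_u$, or $a$ if the set is empty.

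Call the sets *covering* if the following holds for every $u$, every $a\in\{0,1\}^d$ and every set of $\lfloor d/2\rfloor$ coordinates: some point of $A_u$ is obtained from $a$ by flipping $\lfloor\gamma d/2\rfloor$ of these coordinates. Since $T+1\le N\le2^{d/2}$, this fails with probability at most $(T+1)4^de^{-3d}\le1/2$.

Each of the $\lfloor d/2\rfloor$ lightest coordinates has weight at most $2\|z\|_1/d$. Covering sets therefore satisfy $\mathrm{cost}(A_u)\le\gamma\|z\|_1\le\gamma s$. The answer attains the maximum of the first part of the objective and a $1-\gamma$ fraction of the maximum of the separator part. So the oracle is valid.

**The learner.** Consider a simulated run in which the evaluations in round $t$ are answered as if $V_t$ were empty. Oracle answers in round $t$ depend only on $A_0,\dots,A_{t-1}$. Thus every simulated query in that round depends only on these sets and the learner's randomness. Given them, any particular action lies in $V_t$ with probability at most $T\rho/(1-T\rho)\le2T\rho$.

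Except with probability $2QT\rho\le1/(4Q)$, no action evaluated or played in any round $t$ lies in $V_t$. In that case the real and simulated runs agree, and the reward is zero. Conditioning on the sets being covering at most doubles the exceptional probability. The expected reward is then at most $T/(2Q)\le1$. ∎

### B.2 Proof of Theorem 4

Logarithms in this section are in base two. Set
$$\ell=\lceil\sqrt{\log T}\rceil,\qquad P=2^\ell,\qquad \delta=Q^{-6},\qquad G=Q^{10},\qquad \Gamma=G^{P-1},$$
$$k_1=\lfloor d\,2^{-11\ell}\rfloor,\qquad k_{i+1}=2^{10}k_i,\qquad N_i=2^{8k_i},\qquad q=\Big\lceil\frac{d\log\Gamma}{k_1}\Big\rceil,\qquad \beta=\frac{8q}{k_1}.$$
For large $C_0$, the assumption $B\ge1$ gives $k_1\ge d\,2^{-11\ell-1}$. Hence $q=2^{O(\ell)}\log Q$ and $\beta=2^{O(\ell)}\log Q/d$. We can therefore fix $C_0$ so that
$$k_1\ge11P\log Q,\qquad q\le d/2,\qquad(1+\beta)^{\ell^2}\le1+1/B.\tag{5}$$
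In particular, $P\Gamma\le2^{k_1}$ and $2\ell\,2^{-k_1}\le\delta$. We also have $d/2^\ell\ge2^{10}k_\ell$ and $Q\ge d\ge2^{11}$.

**The tree.** We build a tree of depth $\ell$ whose nodes are labeled by strings in $\{0,1,*\}^d$. The root is labeled $*^d$. A node at depth $i-1$ has $P$ groups of children, and group $p\in\{0,\dots,P-1\}$ contains $N_iG^{P-1-p}$ children.

Each child copies the fixed bits of its parent and treats each star independently. At depths below $\ell$, a star becomes $0$, $1$ or $*$ with probabilities $\frac14,\frac14,\frac12$. At depth $\ell$, it becomes a uniform bit. A node at depth $i-1$ has at most $2^{9k_i}$ children, so depth $i$ has at most $2^{10k_i}$ nodes.

The *type* of a leaf is the sequence of $\ell$ group numbers along its path, which we call its digits. Since $P^\ell\ge T$, we can identify the rounds $1,\dots,T$ with the first $T$ types in lexicographic order. Let $A_t$ be the set of labels of the leaves of type $t$, and define
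$$V_t=A_t\cup\dots\cup A_T,\qquad \Delta=\min\{1,\gamma B\},\qquad f_t=1-\Delta+\Delta\mathbf 1_{V_t}.$$
Every action in $A_T$ earns $T$.

**The oracle.** Let $v>1$ be a round whose last nonzero digit is in position $j$. Its *guards* are the rounds that share its first $j-1$ digits and have a smaller $j$-th digit. For a given cost function, call $v$ *surprising* if some guard $u$ has
$$\mathrm{cost}(A_u)>(1+\beta)^\ell\,\mathrm{cost}(A_v).$$
This property depends only on the cost function and $A_1,\dots,A_v$.

Consider a query with weights $w_t$ on the functions $f_t$, and let $n=\sum_tw_t$. If $n=0$, the oracle returns $a$, which is optimal. Otherwise let $u$ be the last round that has positive weight or is surprising. The candidates are $a$, with score $0$, and each $\pi\in A_v$ for $v\le u$, with score $\Delta\sum_{t\le v}w_t-\mathrm{cost}(\pi)$. The oracle returns a candidate of largest score, breaking ties in a fixed order.

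**Lemma 7 (Validity).** *For every realization of the tree, this is a $(1-\gamma)$-approximation oracle.*

*Proof.* We first show that $\mathrm{cost}(A_u)\le(1+1/B)\,\mathrm{cost}(A_v)$ for every $v>u$. Let $j$ be the first position where $u$ and $v$ differ. For $i\ge j$, let $v^{(i)}$ be $v$ with its digits after position $i$ set to zero. These rounds all come after $u$, so none is surprising. Round $u$ is a guard of $v^{(j)}$, and each $v^{(i)}$ either equals $v^{(i+1)}$ or is a guard of it. Chaining at most $\ell$ inequalities and using (5) proves the claim.

Subtract the constant $(1-\Delta)n+s$ from the objective. The value of each candidate is then at least its score. An action outside $V_1$ has value at most $0$. For an action in $V_1$, let $v$ be the last round whose set $A_v$ contains it. If $v\le u$, its value equals one of the scores. If $v>u$, its value is at most $\Delta n-\mathrm{cost}(A_v)$, while the largest score is at least $\max\{0,\Delta n-\mathrm{cost}(A_u)\}$.

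So the oracle can lose only when $\mathrm{cost}(A_v)<\Delta n$, and then it loses at most $\mathrm{cost}(A_v)/B\le\Delta n/B\le\gamma n$. The maximum of the original objective is at least $n$, because of the actions in $A_T$. ∎

It remains to show that the learner cannot find a cost function for which a future round is surprising. We use the Loomis–Whitney inequality in the following form. Let $\mu$ be the uniform measure on $\Omega^n$, for a finite set $\Omega$. For $S\subseteq\Omega^n$, let $S_i$ be the set of points that agree with some point of $S$ outside coordinate $i$. Then $\mu(S)^{n-1}\le\prod_i\mu(S_i)$.

In particular, some $i$ has $\mu(S_i)\ge\mu(S)^{1-1/n}$. Repeating this on the remaining coordinates shows that, for nonempty $S$ and $q\le n$,
$$\mu\{\text{points within Hamming distance }q\text{ of }S\}\ge\mu(S)^{1-q/n}.\tag{6}$$

**Lemma 8 (Lower tails grow quickly).** *Fix a cost function and the label $x$ of a node at depth $i-1$. Let $\zeta(x)$ be the $(k_i+1)$-st largest weight among the stars of $x$, or $0$ if there are at most $k_i$ stars. Generate one child of $x$ and below it a subtree of any fixed shape with leaves at depth $\ell$. Let $F$ be the distribution function of the least cost of a leaf. Then*
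$$F(y)\le N_i^{-1/2}\quad\Longrightarrow\quad F(y+q\zeta(x))\ge\Gamma F(y).$$

*Proof.* For each coordinate, the random choices throughout the subtree form a *column*, consisting of one uniform symbol from $\{1,2,3,4\}$ per node. The $d$ columns are independent. Call the $k_i$ heaviest stars of $x$ *heavy*, or all its stars if there are fewer. Call the remaining coordinates *light*. Changing a light column changes the cost of each leaf by at most $\zeta(x)$. The number $n$ of light coordinates satisfies $q\le d/2\le n\le d$.

Let $X$ be the least cost of a leaf, and let $X'$ be the least cost when heavy coordinates are ignored. Then $X'\le X$, and $X'$ depends only on the light columns. With probability at least $4^{-k_i}$, independently of $X'$, the child fixes all heavy coordinates to agree with $a$. In that case $X=X'$. Hence
$$\Pr[X'\le y]\le4^{k_i}F(y)\le2^{-2k_i}.$$

Now fix any values of the heavy columns. The event $X\le y$ has conditional probability $\phi\le\Pr[X'\le y]\le2^{-2k_i}$. If $\phi>0$, then by (6) the event $X\le y+q\zeta(x)$ has conditional probability at least
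$$\phi^{1-q/n}\ge\phi\,2^{2k_iq/d}\ge\Gamma\phi .$$
Averaging over the heavy columns proves the lemma. ∎

Fix a round $v>1$ whose last nonzero digit is $p$, in position $j$. Let $\mathcal X$ be the list of labels of the nodes at depth $j-1$ whose paths follow the first $j-1$ digits of $v$. We compare two random forests grown from $\mathcal X$. In both, each node of $\mathcal X$ has $N_jG^{P-1-p}$ children. At each later depth $i>j$, the branching factor is $N_i\Gamma$ in the *wide* forest and $N_i$ in the *narrow* forest. Given $\mathcal X$, the set $A_v$ is distributed as the set of leaf labels of the wide forest.

**Lemma 9 (Deep branching has little effect).** *Fix $\mathcal X$ and a cost function. Let $X_{\rm w}$ and $X_{\rm n}$ be the least leaf costs in the wide and narrow forests. For every $y$,*
$$\Pr\big[(1+\beta)^\ell X_{\rm w}<y\big]\le\Pr[X_{\rm n}<y]+\delta .$$

*Proof.* We reduce the branching from $N_i\Gamma$ to $N_i$ at one depth $i>j$ at a time. We couple the forests before and after each reduction so that the least cost grows by a factor of at most $1+\beta$, except with probability $2\cdot2^{-k_1}$. This suffices, since there are fewer than $\ell$ reductions and $2\ell\,2^{-k_1}\le\delta$.

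Use the same nodes in both forests down to depth $i-1$. Call a node $x$ at that depth *loaded* if its fixed bits already have cost at least $k_i\zeta(x)/8$. If its parent has at most $k_i$ stars, then $\zeta(x)=0$ and $x$ is loaded. Otherwise, each of the parent's $k_i$ heaviest stars has weight at least $\zeta(x)$. Since $j\le i-1<\ell$, each of these stars is independently fixed to disagree with $a$ with probability $1/4$.

By Hoeffding's inequality, $x$ fails to be loaded with probability at most $e^{-k_i/32}=e^{-32k_{i-1}}$. There are at most $2^{10k_{i-1}}$ nodes at this depth, so all are loaded except with probability $2^{-k_1}$.

Given the nodes at depth $i-1$, their subtrees are independent. Fix one such node $x$, and let $F$ be as in Lemma 8. The least costs below $x$ before and after the reduction are the minima $Y$ and $Y'$ of $N_i\Gamma$ and $N_i$ independent samples from $F$. If $F(y)\le N_i^{-1/2}$, Lemma 8 and Bernoulli's inequality give
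$$\Pr[Y'>y+q\zeta(x)]\le(1-\Gamma F(y))^{N_i}\le(1-F(y))^{N_i\Gamma}=\Pr[Y>y].$$
Otherwise the left side is at most $\theta:=\exp(-\sqrt{N_i})$. Thus $\Pr[Y'>y+q\zeta(x)]\le\Pr[Y>y]+\theta$ for all $y$.

Generate $Y$ at a uniform quantile $U$, and $Y'$ at quantile $U-\theta$ modulo $1$. Then $Y'\le Y+q\zeta(x)$ except with probability $\theta$. If $x$ is loaded, then $q\zeta(x)\le8qY/k_i\le\beta Y$. Use this coupling independently for every $x$. The total probability that it fails is at most $2^{10k_{i-1}}\theta\le2^{-k_1}$. ∎

Let $\mathcal F_v$ be generated by the learner's randomness and the labels of all leaves of types $1,\dots,v$ and of their ancestors.

**Lemma 10 (Future sets stay hidden).** *Fix a round $v$. An $\mathcal F_{v-1}$-measurable action lies in $A_v$ with probability at most $\delta$. For an $\mathcal F_{v-1}$-measurable cost function, $v$ is surprising with probability at most $3\delta$.*

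*Proof.* The number of stars of a node at depth $\ell-1$ is binomial with mean $2d/2^\ell$. By a Chernoff bound, all these nodes have at least $d/2^\ell\ge2^{10}k_\ell$ stars, except with probability $2^{10k_\ell}e^{-256k_\ell}\le2^{-k_1}$.

Given $\mathcal F_{v-1}$ and all internal nodes, the leaves of type $v$ are uniform completions of their parents. When the parents have this many stars, a given action equals one of these leaves with probability at most $2^{10k_\ell-1024k_\ell}\le2^{-k_1}$. This proves the first claim.

For the second claim, round $1$ is never surprising, so let $v>1$ and define $\mathcal X$ as above. Call a halfspace of $\{0,1\}^d$ *likely* if, given $\mathcal X$, the narrow forest has a leaf in it with probability at least $\delta$.

A guard of $v$ has at least $G$ times the branching of $v$ at depth $j$, and branching at least $N_i$ at each depth $i>j$. Its forest therefore contains $G$ narrow forests that are independent given $\mathcal X$. The cube has at most $2^{d^2+1}$ halfspaces. So every guard's set meets every likely halfspace, except with probability
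$$T\,2^{d^2+1}e^{-\delta G}\le Q\,2^{Q^2+1}e^{-Q^4}\le\delta .$$

This event is $\mathcal F_{v-1}$-measurable. Condition on $\mathcal F_{v-1}$ and suppose that it holds. Let $y$ be the largest value of $\mathrm{cost}(A_u)$ over the guards $u$ of $v$. Some guard's set misses the halfspace $\{\pi:\mathrm{cost}(\pi)<y\}$, so this halfspace is not likely. That is, $\Pr[X_{\rm n}<y]<\delta$.

Round $v$ is the first type that begins with its first $j$ digits. Hence none of its nodes at depth $j$ or greater is revealed by $\mathcal F_{v-1}$, and $A_v$ is still distributed as the leaves of a wide forest. By Lemma 9, $(1+\beta)^\ell\mathrm{cost}(A_v)<y$ has conditional probability at most $2\delta$. ∎

**The learner.** Consider a simulated run in which, in round $t$, evaluations are answered as if $V_t$ were empty, and oracle calls are answered as if no round $v\ge t$ were surprising. All simulated queries in round $t$ are $\mathcal F_{t-1}$-measurable, and hence $\mathcal F_{v-1}$-measurable for every $v\ge t$.

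By Lemma 10 and a union bound, the following holds except with probability $3QT\delta\le1/T$. For every $t$ and every $v\ge t$, no action evaluated or played in round $t$ lies in $A_v$, and no oracle call in round $t$ makes $v$ surprising. On this event the real and simulated runs agree, and the learner earns $1-\Delta$ in every round. Its expected reward is therefore at most $(1-\Delta)T+1$. ∎
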